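# Newton-Type Methods with Uniform Rates for Analytic Families of Degenerate Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The guarantees of fast local methods for degenerate constraints deteriorate when the constraints are only nearly degenerate. We show that for real-analytic data this can be avoided. Replacing the variables by matrices, we obtain an optimality system that is nondegenerate and remains exact under perturbations. If a Fritz John point is isolated over the complex numbers, the Gauss–Newton method for this system converges quadratically, with the same constants for all small analytic perturbations of the problem, and it locates all nearby minimizers. We then treat an arbitrary analytic family whose variables and finitely many parameters range over compact boxes. No constraint qualification, multiplier, second-order condition, or isolated solution is assumed. We prove that a global minimizer is obtained by solving boundedly many uniformly nondegenerate systems. As a result, an $\varepsilon$-feasible and $\varepsilon$-optimal point costs $O(\log\log(1/\varepsilon))$ Newton steps and complex function values, and $O((\log\log(1/\varepsilon))^2)$ exact arithmetic operations, uniformly in the parameter. The systems and the constants depend on the family, and we do not estimate their size. Second-order sufficiency alone does not yield such a bound over all small perturbations.

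**Key words.** nearly degenerate constraints, Newton method, parametric optimization, commuting matrices, Weierstrass preparation, complementarity constraints

**AMS subject classifications.** 90C30, 90C31, 90C33, 65K05, 65H10, 32B20

## 1. Introduction

This paper is concerned with the parametric problem

$$
\begin{array}{ll}\text{minimize}& f(x,t)\\ \text{subject to}& F(x,t)=0,\quad G(x,t)\le 0,\quad x\in B,\end{array}\tag{1.1}
$$

where $B=[-1,1]^n$, $t\in T=[-1,1]^p$, and $F$ and $G$ take values in $\mathbf R^l$ and $\mathbf R^m$. The components of $f,F,G$ are called the *data*, and they are assumed to be real analytic near $B\times T$. Let $\operatorname{val}(t)$ be the optimal value, equal to $+\infty$ if (1.1) is infeasible. A point $x\in B$ is an *$\varepsilon$-solution* if

$$
|F_i(x,t)|\le\varepsilon,\quad G_j(x,t)\le\varepsilon\quad\text{for all }i,j,\qquad f(x,t)\le \operatorname{val}(t)+\varepsilon .
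$$

We write $\ell(\varepsilon)=\log_2\log_2(1/\varepsilon)$ for $0<\varepsilon\le1/4$.

Near a regular solution, the Newton method attains accuracy $\varepsilon$ in $O(\ell(\varepsilon))$ steps. Izmailov and Solodov [16] showed that this rate does not require a constraint qualification (CQ). Assuming a multiplier that satisfies the second-order sufficient condition (SOSC), they identify the rank of the constraint Jacobian and replace the optimality system by a nondegenerate one. Stabilized methods [9, 22] converge rapidly under the same hypotheses.

One motivation given in [16] is that constraints are often *nearly* degenerate. The theory, however, concerns one fixed problem, and its region of convergence can shrink to nothing as the problem approaches a more degenerate one. After a perturbation, a solution may split into several, and the multipliers satisfying SOSC may have no counterpart nearby (see [15] and Example 2.1). If a small singular value is treated as zero, the wrong system is solved. If it is treated as nonzero, there can be an arbitrarily long phase of linear convergence.

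We ask whether the Newton rate can hold *uniformly* across all the degeneracies of a family, and we prove the following.

- For equality constraints, near a Fritz John point that is isolated in $\mathbf C^n$, an explicit method converges quadratically with the same constants for all small analytic perturbations (Theorem 2.4).
- For every family (1.1), a global minimizer is determined by boundedly many uniformly nondegenerate systems built from the data (Theorem 3.6). An $\varepsilon$-solution is found in $C\ell(\varepsilon)$ Newton steps, with $C$ independent of $t$ (Theorem 3.7). This is the main result. Nothing is assumed about the solutions.
- A single algorithm, which receives no information about the family except function values, needs $\ell(\varepsilon)^{1+o(1)}$ of them. It is correct for all $t$ once $\varepsilon$ is below a threshold depending on the family (Corollary 3.8).
- Over *all* small perturbations of a problem satisfying SOSC, order $\log(1/\varepsilon)$ evaluations can be necessary for deterministic methods (Proposition 3.9).

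Arithmetic is exact throughout. The data may be evaluated at complex arguments, and in section 3 also at other values of $t$. The constants depend on the reference problem or the family, and nothing is claimed about their growth with $n$. For polynomial data, doubly logarithmic bounds are due to Renegar [19, 20].

Our basic device is evaluation at matrices. Let $\varphi$ be holomorphic on a product $\Omega_1\times\dots\times\Omega_N$ of open discs or rectangles symmetric about the real axis, and real at real points. For square matrices $X_j$ of equal size with $\operatorname{spec}X_j\subset\Omega_j$, put

$$
\varphi(X)=\frac1{(2\pi i)^N}\oint\!\cdots\!\oint\varphi(\zeta)\,(\zeta_1E-X_1)^{-1}\cdots(\zeta_NE-X_N)^{-1}\,d\zeta ,\tag{1.2}
$$

where $E$ is the identity and the contours enclose the spectra. For a power series, this replaces $x^\alpha$ by $X_1^{\alpha_1}\cdots X_N^{\alpha_N}$. The result is analytic in the entries of $X$ and real for real $X$, and it respects direct sums and simultaneous similarity. If the $X_j$ commute, it is multiplicative in $\varphi$. The proof of Theorem 3.7 shows how to approximate (1.2) using boundedly many values of $\varphi$.

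Section 2 develops the explicit method, and section 3 proves the general result. Complementarity constraints are treated in section 4, and related work is discussed in section 5.

## 2. Equality-constrained problems

We first drop the parameter and the box, and study

$$
\text{minimize } f(x)\quad\text{subject to } F(x)=0,\tag{2.1}
$$

with $l\le n$. Let $\Phi=(\Phi_1,\dots,\Phi_s)$ consist of the components of $F$ and the minors of order $l+1$ of the Jacobian of $(f,F)$. There are no such minors if $l=n$. The zeros of $\Phi$ are the Fritz John points, and they include all local minimizers.

Fix an analytic reference problem $(\bar f,\bar F)$, with corresponding mapping $\bar\Phi$, and assume that

$$
\bar x\in\mathbf R^n\text{ is an isolated zero of }\bar\Phi\text{ in }\mathbf C^n.\tag{2.2}
$$

This does not imply that multipliers exist: take $\bar f=x_1$ and $\bar F=x_1^2+x_2^2$. To shorten the notation, let $\bar x=0$.

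Denote by $\mathcal A_r$ the Banach algebra of real power series with the norm $\|h\|_r=\sum|h_\alpha|r^{|\alpha|}$. Fix $R$ such that the reference data lie in $\mathcal A_R$. A *$\delta$-perturbation* is any problem whose data differ from the reference data by at most $\delta$ in this norm. Then $\|\Phi_k-\bar\Phi_k\|_r=O(\delta)$ for each $r<R$.

By the Nullstellensatz, the ideal $(\bar\Phi)$ in the ring $\mathbf R\{x\}$ of convergent series contains all monomials of some degree $\nu$. Hence the *multiplicity* $q=\dim\mathbf R\{x\}/(\bar\Phi)$ is finite. Choose $r<R$ so small that these monomials are combinations of the $\bar\Phi_k$ with coefficients in $\mathcal A_r$. Let $D$ be the open complex polydisc of radius $r$. Then $0$ is the only zero of $\bar\Phi$ in the closure of $D$.

Given polynomials $b=(b_1,\dots,b_q)$, consider the following system for $X=(X_1,\dots,X_n)\in(\mathbf R^{q\times q})^n$ and $v\in\mathbf R^q$:

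$$
X_iX_j-X_jX_i=0,\qquad \Phi_k(X)v=0,\qquad b_j(X)v-e_j=0.\tag{2.3}
$$

Here all indices run over their ranges, and $e_j$ is the $j$th coordinate vector. We abbreviate (2.3) as $\Psi(X,v)=0$.

Let $\bar b$ be polynomials whose classes form a basis of $\mathbf R\{x\}/(\bar\Phi)$. In this basis, let $\bar X_i$ be the matrix of multiplication by $x_i$, and let $\bar v$ be the coordinate vector of $1$. The matrices $\bar X_i$ are nilpotent.

**Proposition 2.1.** *Assume (2.2). If $\delta$ is small and $b$ is close to $\bar b$ in $\mathcal A_r$, then for every $\delta$-perturbation the system (2.3) has a solution $(\hat X,\hat v)$ such that the joint eigenvalues of $\hat X$ are exactly the zeros of $\Phi$ in $D$. Moreover, $(\hat X,\hat v)\to(\bar X,\bar v)$ as $\delta\to0$ and $b\to\bar b$.*

*Proof.* Consider the bounded operator

$$
\Lambda:\mathbf R^q\times\mathcal A_r^s\to\mathcal A_r,\qquad \Lambda(c,h)=\sum c_jb_j+\sum h_k\Phi_k .
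$$

For the reference data and $b=\bar b$ it is onto. Indeed, its range contains every series of order at least $\nu$ by the choice of $r$, and every polynomial modulo such series by the choice of $\bar b$. Therefore nearby operators are onto, with uniformly bounded preimages of the unit ball. In particular, the $b_j$ span $\mathcal A_r/(\Phi)$.

We next verify that the number of zeros is conserved:

$$
\sum_{z\in D}\dim_{\mathbf C}\mathcal O_z/(\Phi)=q,\tag{2.4}
$$

where $\mathcal O_z$ is the ring of holomorphic germs at $z$. Join the reference data ($\tau=0$) linearly to the perturbed data ($\tau=1$), allowing complex $|\tau|<2$. For small $\delta$, no zero lies on the boundary of $D$. Thus the complex space $Z$ defined by $\Phi$ in $D\times\{|\tau|<2\}$ is proper over the disc with finite fibers, and $\dim Z\le1$.

The minors define a space of codimension at most $n-l$, and $Z$ is cut from it by $l$ equations. Along $Z$ that codimension is therefore exactly $n-l$. By the theorem on determinantal ideals [8, Theorem 18.18], that space is Cohen–Macaulay along $Z$, and hence $Z$ is Cohen–Macaulay of dimension one. Being finite over the disc, $Z$ is flat over it. The length of its fibers is thus constant, which is (2.4).

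By the Chinese remainder theorem, the complexification of $\mathcal A_r/(\Phi)$ maps onto $\bigoplus_z\mathcal O_z/(\Phi)$. Comparing dimensions, we see that this map is an isomorphism and that the $b_j$ form a basis. Let $\hat X_i$ represent multiplication by $x_i$ in this basis, and let $\hat v$ represent $1$. The joint eigenvalues of $\hat X$ are the zeros of $\Phi$ in $D$. The coordinate vector of any $h\in\mathcal A_r$ is $h(\hat X)\hat v$, which gives (2.3).

Finally, if $(c,h)$ represents $x_i\bar b_j$ for the reference operator, then $x_ib_j-\Lambda(c,h)\to0$. Boundedness of preimages yields $\hat X_ie_j\to c=\bar X_ie_j$. The same argument applies to $\hat v$. □

**Proposition 2.2.** *Under (2.2), for the reference data and $b=\bar b$, the derivative $\Psi'(\bar X,\bar v)$ is injective.*

*Proof.* Let $(\Xi,\omega)$ belong to its kernel, and set

$$
Y_i=\begin{pmatrix}\bar X_i&0\\ \Xi_i&\bar X_i\end{pmatrix},\qquad w=\begin{pmatrix}\bar v\\ \omega\end{pmatrix}.
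$$

The lower left block of $h(Y)$ is the derivative of $X\mapsto h(X)$ at $\bar X$ in the direction $\Xi$. Hence the $Y_i$ commute, $\bar\Phi_k(Y)w=0$, and $\bar b_j(Y)w=(e_j,0)$.

By multiplicativity, $h(Y)w=(c,0)$ whenever $h=\sum c_j\bar b_j+\sum h_k\bar\Phi_k$. Taking $h=1$ gives $\omega=0$. Taking $h=x_i\bar b_j$ gives $\Xi_ie_j=0$ for all $i,j$. □

A basis and a starting point come from one singular-value decomposition, of the kind used in [3]. Let $\mathcal P$ be the space of polynomials in $u\in\mathbf R^n$ of degree less than $\nu$, with the monomials orthonormal. For $\tilde x$ near $\bar x$, define

$$
M:\mathcal P^s\to\mathcal P,\qquad Mh=\sum h_k(u)\Phi_k(\tilde x+u),
$$

discarding terms of degree at least $\nu$. Let $S_i$ be multiplication by $u_i$, truncated in the same way. Let the columns of $U$ be the left singular vectors of $M$ whose singular values do not exceed $\theta$. Regarding each column $U_j$ as a polynomial, put

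$$
b_j(x)=U_j(x-\tilde x),\qquad X_i^0=\tilde x_iE+U^{\mathrm T}S_iU,\qquad v^0=U^{\mathrm T}1 .\tag{2.5}
$$

Write $\bar M$ for the operator obtained from the reference data and $\tilde x=\bar x$. Let $\bar\sigma$ be its least positive singular value, with $\bar\sigma=\infty$ if $\bar M=0$.

**Proposition 2.3.** *Assume (2.2), and let $0<\theta<\bar\sigma$. As $\delta\to0$ and $\tilde x\to\bar x$, the matrix $U$ eventually has $q$ columns. The triple $(b,X^0,v^0)$ approaches the compact set of triples $(\bar b,\bar X,\bar v)$ in which $\bar b$ is an orthonormal basis of $(\operatorname{im}\bar M)^\perp$.*

*Proof.* The quotient $\mathcal P/\operatorname{im}\bar M$ is $\mathbf R\{x\}/(\bar\Phi)$. If the columns of $\bar U$ are an orthonormal basis of $(\operatorname{im}\bar M)^\perp$, then $\bar U^{\mathrm T}$ is the coordinate map of this quotient. Thus $\bar X_i=\bar U^{\mathrm T}S_i\bar U$ and $\bar v=\bar U^{\mathrm T}1$. Since $M\to\bar M$, continuity of singular values and of separated spectral projectors shows that $U$ approaches the set of such $\bar U$. □

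**Algorithm 2.1.** *Preliminary step.* Choose an integer $\nu$ and a threshold $\theta>0$.

*Initialization step.* Given $\tilde x$, compute $b$ and $w^0=(X^0,v^0)$ from (2.5).

*Main step.* For $k=0,1,\dots$, set $w^{k+1}=w^k+d^k$, where $d^k$ minimizes $\|\Psi(w^k)+\Psi'(w^k)d\|$.

*Example* 2.1. Let $f(x)=x^2/2$ and $F(x)=x^2/2-t$. For $t=0$ this is [16, Example 2.1], and SOSC holds for the multipliers $\lambda>-1$. For $t>0$ the solutions are $\pm\sqrt{2t}$, and their only multiplier is $-1$.

The ordinary Newton iteration is $x^{k+1}=x^k/2+t/x^k$. From a fixed starting point, it needs order $\log(1/t)$ steps to attain accuracy $\sqrt t$. The rank test of [16], applied at $\tilde x\in(0,1)$ and $\tilde\lambda=0$, produces the system

$$
x+\lambda x=0,\qquad x^2/2-t+\lambda=0.
$$

Its only solution near the origin is $(0,t)$, which is infeasible.

In (2.3) we have $q=2$. With $b=(1,x)$, the solution is

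$$
\hat X=\begin{pmatrix}0&2t\\1&0\end{pmatrix},\qquad \hat v=e_1 .
$$

It is nondegenerate and depends smoothly on $t$, although its eigenvalues do not.

**Theorem 2.4.** *Assume (2.2). Let $\nu$ be so large that $(\bar\Phi)$ contains the monomials of degree $\nu$, and let $0<\theta<\bar\sigma$. Then there exist $\delta,C>0$ such that, for every $\delta$-perturbation and every $\tilde x$ with $\|\tilde x-\bar x\|\le\delta$, the following hold.*

(a) *Algorithm 2.1 is well defined, and the matrices $\Psi'(w^k)$ have condition numbers at most $C$.*

(b) *The iterates converge to the point $\hat w=(\hat X,\hat v)$ of Proposition 2.1, with*

$$
\|w^{k+1}-\hat w\|\le C\|w^k-\hat w\|^2,\qquad \|w^k-\hat w\|\le 2^{-2^k}.
$$

(c) *Every Fritz John point in $D$, and so every local minimizer in $D$, lies within $C2^{-2^k/q}$ of the finite set $\operatorname{spec}X_1^k\times\dots\times\operatorname{spec}X_n^k$.*

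*Proof.* Fix a triple $(\bar b,\bar X,\bar v)$ from Proposition 2.3. By (1.2), the mapping $\Psi$ and its first two derivatives depend continuously on $\Phi$ and $b$, uniformly near $(\bar X,\bar v)$. By Proposition 2.2, there is a ball about this point on which $\Psi'$, its pseudoinverse, and $\Psi''$ are uniformly bounded for all nearby $\Phi$ and $b$.

Since $\Psi(\hat w)=0$, on this ball we have

$$
w^{k+1}-\hat w=\Psi'(w^k)^{+}\big(\Psi(\hat w)-\Psi(w^k)-\Psi'(w^k)(\hat w-w^k)\big),
$$

which gives the quadratic estimate. By Propositions 2.1 and 2.3, both $w^0$ and $\hat w$ approach the center of one of these balls. Compactness of the set of triples makes $\delta$ and $C$ uniform. This proves (a) and (b).

The characteristic polynomials of $X_i^k$ and $\hat X_i$ differ by $O(2^{-2^k})$. Evaluating the first at a root of the second proves (c). □

*Remark* 2.1. The threshold $\theta$ has to fit only the reference problem. The singular values treated as zero need not vanish for the problem being solved, and the limit is nevertheless exact.

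## 3. Mixed constraints and arbitrary degeneracy

We return to (1.1) and give up (2.2). The variables are now eliminated one at a time, following Denef and van den Dries [4]. What has to be shown is that every auxiliary function arising in the elimination solves one nondegenerate system built from the original data. Matrix arguments make this possible.

### 3.1. Functions defined by nondegenerate systems

Extend the data holomorphically to a product $\Omega$ of rectangles containing $B\times T$. Call a real-analytic mapping *explicit* if it is composed of polynomials with rational coefficients and of entries of matrix evaluations (1.2) of the data, of any sizes.

Let $\mathcal N$ be the class of germs, at arbitrary real points $w^0$, of components of solutions $y(w)$ of square systems

$$
\Gamma(w,y)=0,\qquad \Gamma\text{ explicit},\qquad \det\frac{\partial\Gamma}{\partial y}(w^0,y(w^0))\ne0 .\tag{3.1}
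$$

The class contains the data and the rational polynomials. By stacking systems, we see that it is closed under composition and under the implicit function theorem. Hence it is closed under sums, products, and reciprocals of nonvanishing germs. A representative of a germ in $\mathcal N$ has its germs in $\mathcal N$ at all nearby points. The germs in zero variables form a subfield of $\mathbf R$.

Write $P_a(s)=s^d+a_1s^{d-1}+\dots+a_d$.

**Proposition 3.1.** *Let $g(w,s)$ belong to $\mathcal N$ at $(w^0,s^0)$, and let $P_{a^0}(s)=(s-s^0)^d$, where $d\ge1$.*

(a) *In the analytic division*

$$
g(w,s)=Q(w,a,s)P_a(s)+\sum_{j<d}r_j(w,a)s^j
$$

*near $(w^0,a^0,s^0)$, the germs $Q$ and $r_j$ belong to $\mathcal N$.*

(b) *If $g(w^0,\cdot)$ has a zero of order exactly $d$ at $s^0$, then $g(w,s)=u(w,s)P_{a(w)}(s)$, where $u$ and $a$ belong to $\mathcal N$, $u(w^0,s^0)\neq0$, and $a(w^0)=a^0$.*

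*Proof.* Let $h$ be an analytic germ at a point $z^0$. Let $W(s)$ be a vector of polynomials of degree less than $d$, close to some $W^0$ with $W^0(s^0)=z^0$. Denote by $\hat h(a,W)$ the remainder of $h(W(s))$ modulo $P_a$, that is, its Hermite interpolant at the roots of $P_a$. Its coefficients are analytic in $(a,W)$. Moreover,

$$
\widehat{h_1\circ h_2}(a,W)=\hat h_1\big(a,\hat h_2(a,W)\big).\tag{3.2}
$$

This is clear when the roots are simple, and follows in general by continuity.

We claim that *if $h$ is explicit, then so are the coefficients of $\hat h$.* By (3.2), it suffices to check the generators. The claim is evident for polynomials.

Let $h$ be an entry of $\varphi(X)$, where $\varphi$ is one of the data. Then $W$ specifies matrix polynomials $X_j(s)$. Let $C_a$ be the matrix of multiplication by $s$ modulo $P_a$ in the basis $1,\dots,s^{d-1}$. Substitute $C_a$ for $s$ in every entry of $X_j(s)$, obtaining a block matrix $\mathbf X_j$. At $(a^0,W^0)$ it has the same spectrum as $X_j(s^0)$, so $\varphi(\mathbf X)$ is defined nearby.

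If $P_a$ has simple roots $s_i$, diagonalizing $C_a$ makes the $\mathbf X_j$ simultaneously similar to $\bigoplus_iX_j(s_i)$. Therefore the block of $\varphi(\mathbf X)$ corresponding to $h$ is the polynomial $\hat h(a,W)$ evaluated at $C_a$. By continuity this holds for all $a$ near $a^0$. The first column of that block is the coefficient vector of $\hat h$, which proves the claim.

Now let $y$ solve (3.1). By (3.2), $Y=\hat y(a,W)$ solves the explicit square system $\hat\Gamma(a,W,Y)=0$. At the base point, its derivative in $Y$ is multiplication by

$$
\frac{\partial\Gamma}{\partial y}\big(W^0(s),Y^0(s)\big)\quad\text{modulo }(s-s^0)^d .
$$

This operator is block triangular in powers of $s-s^0$, with nonsingular diagonal blocks. Hence the coefficients of $\hat y$ belong to $\mathcal N$.

Applying this to $g$ with $W=(w,\ s\bmod P_a)$ gives $r_j\in\mathcal N$. Furthermore, $Q(w,a,\sigma)$ is the coefficient of $s^d$ in the remainder of $g$ modulo $(s-\sigma)P_a(s)$. This proves (a).

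Assertion (b) follows by the usual argument with the generic polynomial [18]. We have $r(w^0,a^0)=0$ and $Q(w^0,a^0,s^0)\ne0$. The derivative of $r$ in $a$ is multiplication by $-Q$ modulo $(s-s^0)^d$, which is invertible. Solve $r(w,a)=0$ for $a$. □

Taking $P_a=(s-c)^2$ in (a) shows that $\mathcal N$ is also closed under differentiation. The next proof uses the classical reduction of Hermann [14].

**Proposition 3.2.** *If a finite linear system with coefficients and right-hand side in $\mathcal N$ at $w^0\in\mathbf R^k$ has a solution in $\mathbf R[[w-w^0]]$, then it has a solution in $\mathcal N$.*

*Proof.* We use induction on $k$. For $k=0$, this is linear algebra over a subfield of $\mathbf R$.

Let $k\ge1$, and suppose that the coefficient matrix is nonzero. Since the system is consistent, we may keep only a maximal set of rows that are independent over the fraction field. Multiplying by the adjugate of a maximal nonsingular submatrix, we obtain an equivalent system

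$$
\Delta y'+Ay''=h,
$$

where $\Delta$ is a nonzero scalar germ and $\Delta,A,h$ belong to $\mathcal N$.

If $\Delta(w^0)\neq0$, take $y''=0$. Otherwise, after a rational linear change of variables, Proposition 3.1(b) writes $\Delta$ as a unit times a monic polynomial $P$ of some degree $d$ in $w_k$. Solvability is then equivalent to that of $Ay''\equiv h$ modulo $P$.

By formal Weierstrass division, the formal solution $y''$ may be taken to be a polynomial in $w_k$ of degree less than $d$. The vanishing of the remainder of $Ay''-h$ is a linear system for its coefficients. By Proposition 3.1(a), that system has coefficients in $\mathcal N$ in $k-1$ variables. The induction hypothesis gives $y''$ in $\mathcal N$, and Proposition 3.1(a) then gives $y'=(h-Ay'')/\Delta$ in $\mathcal N$. □

**Proposition 3.3.** *Let $g(\tau,z)=\sum_\alpha a_\alpha(\tau)z^\alpha$ belong to $\mathcal N$ at $(\tau^0,0)$. For every sufficiently large $d$, there are $u_\alpha\in\mathcal N$ with $u_\alpha(\tau,0)=1$ such that*

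$$
g(\tau,z)=\sum_{|\alpha|<d}a_\alpha(\tau)z^\alpha u_\alpha(\tau,z).\tag{3.3}
$$

*Proof.* The $a_\alpha$ belong to $\mathcal N$. The ring of formal series is Noetherian, so for large $d$ the terms $a_\alpha z^\alpha$ with $|\alpha|<d$ generate the ideal of all such terms. Comparing coefficients of $z^\gamma$ for $|\gamma|\ge d$ gives

$$
a_\gamma=\sum_{\alpha\le\gamma,\ |\alpha|<d}c_{\alpha\gamma}(\tau)a_\alpha
$$

with formal series $c_{\alpha\gamma}$. Thus (3.3) has a formal solution of the form $u_\alpha=1+\sum_jz_jy_{\alpha j}$. Apply Proposition 3.2 to the unknowns $y_{\alpha j}$. □

### 3.2. Reduction to nondegenerate systems

Each system (3.1) provides a *Newton call*. By this we mean the system together with closed rational boxes $W\subset\operatorname{int}W^+$, where $w^0\in\operatorname{int}W$, and a rational starting point $y^0$. They are chosen so that, for every $w\in W^+$, the Newton iterates stay inside a fixed closed ball on which $\partial\Gamma/\partial y$ is invertible, and

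$$
\|y^{k+1}-y(w)\|\le C\|y^k-y(w)\|^2,\qquad C\|y^0-y(w)\|\le1/4 .\tag{3.4}
$$

Such a choice is possible by the standard local theory. For $w\in W$, the call returns $y(w)$.

A *Newton program* is a finite decision tree, without loops, acting on real inputs. Its instructions are:

- rational constants and the four arithmetic operations;
- extraction of a $j$th root of a positive number;
- branching on the sign of a number;
- Newton calls.

No instruction may be reached with an argument outside its domain. A function computed by such a program is called *programmable*.

**Proposition 3.4.** *Every semialgebraic function defined over $\mathbf Q$ is programmable.*

*Proof.* By cylindrical decomposition [2], such a function is piecewise a specified real root of a univariate polynomial whose coefficients are rational polynomials in the input. It therefore suffices to compute all roots of a monic complex polynomial $P_a$, with complex numbers represented as pairs of reals.

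We use induction on the degree. Shift the variable so that $a_1=0$. If now $a=0$, all roots are known. Otherwise, rescale the variable so that $\max_j|a_j|^{1/j}=1$.

These normalized polynomials form a compact set. Each has at least two distinct roots, since its roots sum to zero and are not all zero. It thus splits into two coprime monic factors of lower degree. The equations $P_a=P'P''$ for the coefficients of the factors have a nonsingular Sylvester matrix as their Jacobian. Finitely many Newton calls therefore cover the compact set, and the induction hypothesis applies to the factors. □

Call a bounded set $S\subset\mathbf R^k$ *basic* if, near each point of $\mathbf R^k$, it is described by a Boolean combination of sign conditions on finitely many germs in $\mathcal N$. By compactness, membership in a basic set is programmable. Finite unions, intersections, and products of basic sets are basic.

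**Proposition 3.5.** *For a basic set $S\subset\mathbf R^p\times\mathbf R^n$, there is a programmable $y:\mathbf R^p\to\mathbf R^n$ such that $y(t)$ lies in the fiber $S_t$ whenever this fiber is nonempty.*

*Proof.* We use induction on $n$, for all $p$ simultaneously. The case $n=0$ is trivial.

It suffices to construct, for each $(t^0,y^0)$, a neighborhood and finitely many programmable candidates with the following property: if some $(t,y)\in S$ lies in the neighborhood, then one of the candidates lies in $S_t$. Indeed, finitely many of these neighborhoods cover the closure of $S$, and the candidates can be tested in turn. Each candidate below is set to zero where its construction does not apply.

Near $(t^0,y^0)$, let $S$ be described by the signs of $g_1,\dots,g_m$. Write $y=c+z$, and put $\tau=(t,c)$ and $\tau^0=(t^0,y^0)$. Apply (3.3) to each $g_i(t,c+z)$, obtaining a coefficient vector $a_i(\tau)$ and units $u_{i\alpha}$. Define

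$$
v_i(\tau)=\begin{cases}a_i(\tau)/\|a_i(\tau)\|_\infty&\text{if }a_i(\tau)\ne0,\\0&\text{otherwise},\end{cases}
\qquad
\tilde g_i(\tau,v,z)=\sum_{|\alpha|<d}v_{i\alpha}z^\alpha u_{i\alpha}(\tau,z).
$$

Near $(\tau^0,0)$, the numbers $g_i(t,c+z)$ and $\tilde g_i(\tau,v(\tau),z)$ have the same sign. The function $v(\tau)$ is programmable near $\tau^0$. It takes values in the compact set $V$ of those $v$ for which each $\|v_i\|_\infty$ is $0$ or $1$.

Fix $v^0\in V$. If $v_i^0=0$, then $v_i=0$ for all nearby $v\in V$, and we replace the sign of $\tilde g_i$ by zero. For the other indices, $\tilde g_i(\tau^0,v^0,\cdot)$ is not identically zero, because its lowest homogeneous part is that of $\sum v^0_{i\alpha}z^\alpha$.

After a rational linear change of $z=(z',z_n)$, none of these functions vanishes identically on the $z_n$-axis. By Proposition 3.1(b), on a small closed rational box about $(\tau^0,v^0,0)$, each of them is a function of constant nonzero sign times a monic polynomial in $z_n$, possibly of degree zero. Let $\gamma(\tau,v,z')$ be the vector of coefficients of these polynomials. Its components belong to $\mathcal N$.

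The sign conditions describing $S$, together with the bounds on $z_n$, now form a semialgebraic condition on $(\gamma,z_n)$. The set of $\gamma$ for which it can be satisfied is semialgebraic, and there is a semialgebraic choice $z_n=\sigma(\gamma)$. Both are defined over $\mathbf Q$ [2].

Consequently, the points $(\tau,v,z')$ of the projected box for which a suitable $z_n$ exists form a basic set. The induction hypothesis, with parameter $(\tau,v)$, selects $z'$. Proposition 3.4 then supplies $z_n$. With $v=v(\tau)$, this gives a candidate $c+z$. It belongs to $S_t$ whenever some $y\in S_t$ has $(\tau,v(\tau),y-c)$ in the box.

The $v$-sides of finitely many boxes cover $V$. Intersecting their $(\tau,z)$-sides, in the original coordinates, gives a neighborhood of $(\tau^0,0)$. Choose a rational $c$ so close to $y^0$ that $(t^0,c,y^0-c)$ is interior to this neighborhood. With this fixed $c$, the candidates have the required property. □

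**Theorem 3.6.** *For every analytic family (1.1), there is a Newton program which, for every $t\in T$, returns a global minimizer or correctly reports that the problem is infeasible.*

*Proof.* Call a bounded set *decidable* if membership in it is programmable. We first show that every decidable set is a projection of a basic set.

For each accepting path of the program, restrict the input to a rational box containing the set. Introduce a variable $r/\sqrt{1+r^2}\in(-1,1)$ for each intermediate value $r$. Arithmetic, roots, and branchings impose semialgebraic conditions on these variables. A Newton call restricts some of them to the image of the compact graph of $y(\cdot)$ over $W$. That image is basic, since the inverse change of variables has its germs in $\mathcal N$. The union over the accepting paths is the required basic set.

By Proposition 3.5, decidable sets therefore admit programmable selections. Their projections are decidable, since one can select a point and test it. Differences of decidable sets are evidently decidable.

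Now let

$$
S=\{(t,x): t\in T,\ x\text{ is feasible}\},
$$
$$
S'=\{(t,x,x'): (t,x)\in S,\ (t,x')\in S,\ f(x',t)<f(x,t)\}.
$$

Both sets are basic. Removing from $S$ the projection of $S'$ leaves the graph of the global solution mapping, which is thus decidable. Select a point from its fiber and test it. By compactness of $B$, the fiber is empty exactly when the problem is infeasible. □

### 3.3. The number of Newton steps

A Newton call cannot be completed in finitely many steps, and an inexact value may send the program down the wrong branch. We overcome this by running the program at a few nearby inputs.

Let $T^+$ be a rational box with $T\subset\operatorname{int}T^+$ and $B\times T^+\subset\Omega$. Let $L\ge1$ be a Lipschitz constant of the data on $B\times T^+$. For $(t,\eta)\in K=T^+\times[0,1]$, consider the relaxed problem

$$
\text{minimize } f(x,t)\quad\text{subject to } |F_i(x,t)|\le\eta,\quad G_j(x,t)\le\eta,\quad x\in B.\tag{3.5}
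$$

The proof of Theorem 3.6 provides a Newton program $\Pi$ for (3.5).

**Algorithm 3.1.** *Preliminary step.* Fix $\Pi$, a rational vector $e=(e',1)$, positive integers $J,\kappa,\mu$, and a rational $\varepsilon_0>0$. Given $t$ and $\varepsilon$, replace $\varepsilon$ by $\min\{\varepsilon,\varepsilon_0\}$.

*Main step.* For $j=1,\dots,J+1$, run $\Pi$ on

$$
u^j=(t,0)+\frac{j\varepsilon}{4(J+1)}\,e .
$$

Compute calls and roots to within $\varepsilon^\mu$. In branchings, treat numbers of modulus at most $\varepsilon^\kappa/2$ as zero. Abandon a run if a call receives an argument outside $W^+$, or if a radicand or the modulus of a divisor lies outside $[\varepsilon^\kappa/2,\,2\varepsilon^{-\kappa}]$.

*Selection step.* Project the outputs onto $B$. Among those violating the constraints of (1.1) by at most $\varepsilon$, return one with the least value of $f(\cdot,t)$. If there is none, report infeasibility.

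**Theorem 3.7.** *For every analytic family (1.1), the parameters of Algorithm 3.1 and a constant $C$ can be chosen so that the following hold for all $t\in T$ and $\varepsilon\in(0,1/4]$.*

(a) *The algorithm returns an $\varepsilon$-solution or correctly reports infeasibility. It makes at most $C\ell(\varepsilon)$ Newton steps, whose linear systems have size and condition number at most $C$.*

(b) *It can be implemented with at most $C\ell(\varepsilon)$ values of the data at points of $\Omega$, and at most $C\ell(\varepsilon)^2$ arithmetic operations and comparisons. No irrational constants are needed.*

*Proof.* We use three facts about globally subanalytic sets and functions [6, 7].

1. They admit finite cell decompositions, with given functions continuous on the cells. In a family of finite sets, the cardinalities are bounded.
2. A positive subanalytic function of $h>0$ exceeds some power of $h$ for all small $h$.
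3. For a set of lower dimension than the ambient space, there is a dense set of directions such that every line in one of these directions meets the set finitely often [6, Chapter 7, Theorem 4.2].

The set of all directions with the last property is itself subanalytic. It therefore has dense interior and contains a dense set of rational directions.

Every intermediate value of $\Pi$ is a globally subanalytic function on the set of inputs that reach its node. Hence there is a compact subanalytic set $\Sigma\subset K$, of dimension at most $p$, whose complement in $K$ is a finite union of open cells with the following properties. On each cell the path through $\Pi$ is fixed, and each intermediate value is continuous and either identically zero or nowhere zero.

Apply fact 2 on the compact sets $\{u:\operatorname{dist}(u,\Sigma)\ge h\}$. For some $\kappa_1$ and all small $h$, the nonzero intermediate values on these sets have moduli in $[h^{\kappa_1},h^{-\kappa_1}]$.

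Choose $e$ with $L\|e'\|\le1$ so that every line in this direction meets $\Sigma$ in at most $J$ points. For small $\varepsilon$, all $u^j$ lie in $K$, and at least one lies outside $\Sigma$. By compactness,

$$
\min_{t\in T}\ \max_j\ \operatorname{dist}(u^j,\Sigma)>0 .
$$

This quantity is subanalytic in $\varepsilon$, so it exceeds a power of $\varepsilon$. We conclude that there are $\kappa$ and $\varepsilon_0$ such that, for all $t$ and $\varepsilon\le\varepsilon_0$, some input $u^j$ is *good*, in the sense that all its nonzero intermediate values have moduli in $[\varepsilon^\kappa,\varepsilon^{-\kappa}]$.

Consider a good input, reducing $\varepsilon_0$ if necessary. Each instruction on its path is Lipschitz with constant $\varepsilon^{-4\kappa}$ within distance $\varepsilon^\kappa/2$ of its exact arguments. The depth of $\Pi$ is fixed. For large enough $\mu$, induction along the path therefore shows that all errors stay below $\min\{\varepsilon^\kappa/3,\ \varepsilon/(2L)\}$. In particular, all branchings are correct and the run is not abandoned.

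Suppose that (1.1) is feasible, with a minimizer $x^*$. Write the good input as $(t',\eta)$, so that $L\|t'-t\|\le\eta\le\vareps/4$. Then $x^*$ is feasible for (3.5) at $(t',\eta)$. The exact output $x'$ violates the constraints at $t$ by at most $2\eta$, and

$$
f(x',t)\le f(x',t')+\eta\le f(x^*,t')+\eta\le\operatorname{val}(t)+2\eta .
$$

The projected computed output is thus an $\varepsilon$-solution, and so is the point chosen in the selection step. If (1.1) is infeasible, either outcome of that step is correct.

By (3.4), each call needs $O(\ell(\varepsilon))$ steps. For a $j$th root, repeated squaring and binary search find a power $\rho$ of two such that the radicand divided by $\rho^j$ lies in $[1,2^j]$. This takes $O(\ell(\varepsilon))$ operations, after which the Newton method started from $2$ takes $O(\ell(\varepsilon))$ steps. The number of calls and roots is bounded. This proves (a).

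For polynomial data with rational coefficients, a Newton step costs boundedly many arithmetic operations. Apply this case to the coefficient equations $\prod_i(s-z_i)=\chi(s)$, with real and imaginary parts scaled to the unit box. For a monic $\chi$ of fixed degree with bounded coefficients, we obtain in $O(\ell(\beta))$ operations points $z_i$ whose product polynomial is within $\beta$ of $\chi$. Moving them by $O(\beta)$, we can make them distinct.

Now consider an evaluation (1.2), with $X$ in a fixed compact subset of its domain. Let $\chi_j$ be the characteristic polynomial of $X_j$. Since $\chi_j(\zeta_j)(\zeta_jE-X_j)^{-1}$ is a polynomial in $\zeta_j$, the integral (1.2) vanishes on holomorphic multiples of $\chi_j$. Hence $\varphi$ may be replaced in it by its tensor-product Hermite interpolant at the roots of the $\chi_j$.

By Hermite's integral formula, the coefficients of this interpolant depend analytically on those of the $\chi_j$. Lagrange interpolation on the grid of distinct approximate roots therefore gives $\varphi(X)$ within $O(\beta)$. This uses boundedly many values of $\varphi$ and $O(\ell(\beta))$ operations.

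The same cost gives any of the finitely many mappings $\Gamma$ within $O(\beta)$. Difference quotients with step $\sqrt\beta$ give its Jacobian within $O(\sqrt\beta)$. The errors $d_k=\|y^k-y(w)\|$ then satisfy

$$
d_{k+1}\le Cd_k^2+O(\sqrt\beta\,d_k+\beta)\le 2Cd_k^2+O(\beta).
$$

With $\beta=\varepsilon^{2\mu}$ and $\varepsilon_0$ small, accuracy $\varepsilon^\mu$ is still reached in $O(\ell(\varepsilon))$ steps. This proves (b). □

The order in (a) cannot be improved in general. For polynomial data it also bounds the number of arithmetic operations, and approximating the zeros of polynomials of fixed degree at least two already requires order $\ell(\varepsilon)$ such operations [19].

The dependence of the algorithm on the family can be removed by a universal search in the manner of Levin.

**Corollary 3.8.** *For given $n,p,l,m$, there is one algorithm with the following property. For every analytic family (1.1), there is $\varepsilon_1>0$ such that, for all $t\in T$ and $\varepsilon\le\varepsilon_1$, it returns an $\varepsilon$-solution or correctly reports infeasibility. It uses $\ell(\varepsilon)^{1+o(1)}$ complex function values and $\ell(\varepsilon)^{2+o(1)}$ arithmetic operations. Values requested outside $\Omega$ may be answered arbitrarily.*

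*Proof.* The procedures in Theorem 3.7(b) have finite descriptions, which can be enumerated without checking their validity. Write $\ell=\ell(\varepsilon)$, and run the first $\lceil\log\ell\rceil$ of them. Stop a run if it attempts an undefined operation, or exceeds $\ell\log\ell$ evaluations or $\ell^2\log\ell$ operations. Apply the selection step to all outputs.

For small $\varepsilon$, a correct procedure for the family is among those tried, and it finishes for every $t$. Additional candidates cannot spoil the selection. □

Theorem 2.4 allows all perturbations but requires (2.2). Theorem 3.7 requires no such condition but allows only finitely many parameters. The two restrictions cannot be dropped together, even under SOSC.

**Proposition 3.9.** *Let $\bar f=\bar F=x_1^2+x_2^2$, so that SOSC holds at the origin with multiplier zero. Take $R=1$ and $0<\delta,\varepsilon\le1/4$. Suppose that a deterministic method evaluates the data and their first and second derivatives at no more than $k$ points of the unit polydisc, and returns an $\varepsilon$-solution on $B=[-1,1]^2$ for every feasible polynomial $\delta$-perturbation. Then*

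$$
2\varepsilon\ge\delta\,(\sqrt\delta/4)^{6(k+1)} .
$$

*Proof.* Run the method on $f=\bar f$ and $F=\bar F-\delta$. We may assume that it makes exactly $k$ queries. Let $\zeta_1,\dots,\zeta_k$ be their first coordinates, and let $\zeta_0$ be the first coordinate of the output $\hat x$. All of them have modulus at most one. Put

$$
P(x_1)=\prod_{i=0}^k\big((x_1-\zeta_i)(x_1-\bar\zeta_i)\big)^3,\qquad d=6(k+1).
$$

This polynomial is nonnegative on the real line, and $\|P\|_1\le2^d$. Replacing $f$ by $\bar f-\delta2^{-d}P$ gives another $\delta$-perturbation with the same answers, and hence the same output.

By Chebyshev's bound for monic polynomials, the maximum of $P$ on $[-\sqrt\delta,\sqrt\delta]$ is at least $(\sqrt\delta/2)^d$. The new optimal value is therefore at most $\delta-\delta(\sqrt\delta/4)^d$. The new objective at $\hat x$ equals $\|\hat x\|^2\ge\delta-\varepsilon$, and the assertion follows. □

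## 4. Application to complementarity constraints

Consider the problem

$$
\begin{array}{ll}\text{minimize}&f(x)\\ \text{subject to}&F(x)=0,\quad G(x)\le0,\\ &H_1(x)\ge0,\quad H_2(x)\ge0,\quad\langle H_1(x),H_2(x)\rangle=0.\end{array}\tag{4.1}
$$

Analytic families of such problems on a box are instances of (1.1). Section 3 applies to them without strong stationarity or any special CQ.

The explicit method also extends. Let $\bar x$ be feasible for an analytic reference problem with $l\le n$, and let $g_1,\dots,g_N$ be the components of $G,H_1,H_2$ that vanish there. Call $J\subset\{1,\dots,N\}$ *admissible* if it contains a member of each complementary pair.

Fix a collection $\mathcal I$ of index sets $I$ with $l+|I|\le n$, such that every admissible $J$ either belongs to $\mathcal I$ or contains a member of $\mathcal I$ with $l+|I|=n$. Let $\Phi_I$ be the Fritz John mapping for minimizing $f$ subject to $F=0$ and $g_I=0$.

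**Theorem 4.1.** *Suppose that, for each $I\in\mathcal I$, either $\bar\Phi_I(\bar x)\ne0$ or $\bar x$ is an isolated complex zero of $\bar\Phi_I$. Apply Algorithm 2.1 to each system of the second kind, with parameters as in Theorem 2.4, and let $q$ be the largest multiplicity.*

*Then there exist $\delta,C>0$ and a neighborhood of $\bar x$ with the following property. For every $\delta$-perturbation of $f,F,G,H_1,H_2$ and every $\tilde x$ with $\|\tilde x-\bar x\|\le\delta$, each local minimizer in that neighborhood lies within $C2^{-2^k/q}$ of one of the finite sets in Theorem 2.4(c).*

*Proof.* For small $\delta$, only the $g_i$ can be active near $\bar x$, and the systems of the first kind have no zeros there. Let $x$ be a nearby local minimizer with active set $J$, which is admissible.

Near $x$, the set $\{F=0,\ g_J=0\}$ is feasible for (4.1). If $J\in\mathcal I$, it follows that $\Phi_J(x)=0$. Otherwise, $\Phi_I(x)=(F(x),g_I(x))=0$ for some $I\in\mathcal I$ with $I\subset J$ and $l+|I|=n$. Apply Theorem 2.4. □

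Omitting $H_1$ and $H_2$ gives the corresponding result for ordinary mixed constraints.

*Example* 4.1. In [16, Example 4.2], put $w=x_3-1$. Then

$$
f=x_1+x_2+x_1^2+x_2^2+w^2,\qquad g_1=x_1+x_2,\qquad g_2=x_1^2-w^2,\qquad g_3=x_2 .
$$

The admissible sets are $\{1,2\}$, $\{2,3\}$, and $\{1,2,3\}$. Their local Fritz John ideals are

$$
(x_1+x_2,\ x_1^2-w^2,\ x_1w),\qquad (x_2,\ w,\ x_1^2),\qquad (x_1,\ x_2,\ w^2),
$$

with multiplicities $4$, $2$, and $2$. Thus matrices of order at most four suffice to locate all nearby minimizers of every small analytic perturbation of this problem, at a uniform rate.

## 5. Comparisons with other approaches

We begin with the methods based on SOSC [9, 16, 22], which have recently been refined in [12, 23]. They need only twice differentiable data, and their steps are much cheaper than ours. Their analysis concerns a fixed solution and uses an error bound whose constant need not stay bounded under perturbations. The method of [1] uses quadratically constrained subproblems and assumes the Mangasarian–Fromovitz CQ and quadratic growth. We require analyticity, but Theorem 3.7 needs none of these conditions, finds globally $\varepsilon$-optimal points, and is uniform in the parameter. As in [16], the linear systems do not become ill-conditioned as the iteration converges.

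Deflation [11, 17] restores quadratic convergence at an exactly singular isolated zero by appending equations that express the singularity. These equations generally cease to hold when the zero splits. The closest precursor of (2.3) is the system of Hauenstein, Mourrain, and Szanto [13], whose unknowns are a multiple zero and commuting nilpotent multiplication matrices. Allowing nonnilpotent matrices lets the solution survive perturbations. For optimization problems this relies on the conservation law (2.4), because the primal Fritz John system is in general overdetermined. Clusters of zeros of embedding dimension one are treated in [10]. The representation of zeros by joint eigenvalues is classical [21], and in algebraic terms Proposition 2.2 is the familiar fact that a finite scheme is a reduced point of its own Hilbert scheme.

The elimination in Propositions 3.3 and 3.5 is adapted from Denef and van den Dries [4]. The idea of carrying it out within a smaller class of germs closed under Weierstrass preparation was used by van den Dries [5] to prove model completeness. Those works concern definability. Here, Proposition 3.1 keeps every auxiliary germ the solution of a single nondegenerate system built from the data, and section 3.3 converts the resulting description into a uniform bound. This extends to analytic data the doubly logarithmic dependence on accuracy that Renegar [19, 20] obtained for polynomials, with the bound on arithmetic operations squared. Unlike his, our constants are not explicit.

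Several practical questions remain. The proof of Theorem 3.6 uses compactness and Noetherianity, and gives no efficient way to construct the program for a given family. The threshold in Corollary 3.8 is likewise not estimated. Algorithm 2.1 is explicit, but its initialization uses derivatives up to order $\nu$, and the multiplicity and the numbers of minors and active sets can be exponential in $n$. We have not analyzed rounding errors.
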